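# Corrected Information Discriminant Analysis: Optimal Equivariant Learning of a Gaussian Signal Subspace in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information discriminant analysis (IDA) is Bayes-optimal for Gaussian classes that differ only in a low-dimensional subspace, provided the class statistics are known. We treat the same model when everything must be learned from $L$ samples in dimension $n$. Here $n/L\to\gamma\in(0,1)$, and the numbers of classes, signal dimensions, and features are fixed. We give a closed-form correction of the IDA objective with no tuning parameter. Its maximizer, followed by an explicit quadratic rule, attains the smallest limiting error of all affine-equivariant classifiers, whether or not they use linear features. The number of features need only be an upper bound on the signal dimension. Finitely many values of $\gamma$ are excluded, none of them below the smallest class prior. The optimal error is determined by a small matrix equation, and the corrected training statistics consistently estimate the test distribution of the features. By contrast, IDA can perform at chance level on problems whose optimal error is arbitrarily small.

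**Index Terms**—Feature extraction, information discriminant analysis, heteroscedastic classes, Bayes error, small sample size, random matrices.

## 1 Introduction

A main reason for extracting features is that class statistics cannot be estimated accurately when the dimension is comparable to the sample size. Optimality theorems for feature extractors, however, usually take these statistics as known. Nenadic [1] showed that maximizing a log-determinant criterion, the $\mu$-measure, preserves the Bayes error when Gaussian classes differ only in a signal subspace. The same model underlies heteroscedastic discriminant analysis [2]. The criterion also appears in [3] and, as a profile likelihood, in [4]. This leaves two questions for limited samples: how small can the error be, and which criterion achieves it?

The limiting error of linear discriminant analysis (LDA) in proportional dimension is classical; see [5]. The closest results that exploit covariance differences concern index models with Gaussian inputs. Bayes-optimal errors were found in [6], [7] for a known link and a known input covariance. Optimal spectral estimators of a single index were derived in [8], [9], and for correlated inputs in [10]. For several indices and white inputs, the recovery threshold of message passing was found in [11], and spectral methods reaching it were developed in [12], [13], [14]. Those methods use weights built from the true conditional covariances, which must be known or estimated separately. Montanari and Zhou [15] showed how much apparent structure a projection can find in pure noise.

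In this paper, we answer both questions for the Gaussian model of [1], in the limit $n/L\to\gamma\in(0,1)$ with fixed signal parameters. We consider methods that, like LDA and IDA, do not depend on the coordinate system. The mixing matrix, class means, class covariances, and signal dimension are all unknown. For all but finitely many $\gamma$, one explicit criterion is optimal for all of these models at once, given enough features. It also selects the number of useful features and corrects its own overfitting. We know of no earlier criterion with these properties.

The correction is in the spirit of the Thouless–Anderson–Palmer free energy [16], [17], and its stationarity equation is a self-consistent version of the weighting in [8], [9], [14]. Our lower bound borrows the device of vanishing side information (see [6], [11]) and a projection argument of the type in [18].

Section 2 describes the model. Section 3 introduces the criterion and states the main theorems. Section 4 gives examples, Section 5 discusses limitations, and Section 6 concludes. The longer proofs are in the appendices.

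## 2 Bayes Error and Information Discriminant Analysis

Let the classes $\omega_1,\dots,\omega_c$ have priors $p_i>0$. An observation is

$$\mathrm R=r_0+M\begin{bmatrix}\mathrm S\\ \mathrm N\end{bmatrix}\in\mathbb R^n,\tag{1}$$

where $r_0$ and the nonsingular matrix $M$ are arbitrary. In class $\omega_i$, the signal $\mathrm S\in\mathbb R^k$ has mean $\mathbf m_i$ and covariance $\Sigma_i\succ0$. The noise $\mathrm N\sim\mathcal N(0,I_{n-k})$ is independent of the signal and the class. We take $\sum_ip_i\mathbf m_i=0$ and put $\Sigma=\sum_ip_i(\Sigma_i+\mathbf m_i\mathbf m_i^T)$.

If the signal is Gaussian in each class, we speak of the *Gaussian model*. This is the model of [1, Theorem 4], after the regression of noise on signal is absorbed into $M$.

There are $L$ independent training vectors with labels $y_1,\dots,y_L$, of which $L_i$ belong to $\omega_i$. The signal distributions are fixed, and

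$$n/L\to\gamma\in(0,1),\qquad \hat p_i=L_i/L\to p_i,\qquad \theta=1-\gamma,\qquad\hat\theta=1-n/L .$$

Let $\bar R_i,\hat\Sigma_i$ and $\bar R,\hat\Sigma$ be the class and total sample means and covariances, with divisors $L_i$ and $L$. For $T\in\mathbb R^{m\times n}$, with $m$ fixed, write

$$H=T\hat\Sigma T^T,\qquad H_i=T\hat\Sigma_iT^T,\qquad a_i=T(\bar R_i-\bar R).$$

IDA maximizes

$$\mu(T)=\tfrac12\Big[\log|H|-\sum_i\hat p_i\log|H_i|\Big].\tag{2}$$

A feature extractor is *equivariant* if its centered training features are unchanged when an invertible affine map is applied to the data. A classifier is equivariant if its decision is unchanged when one such map is applied to both the training and the test vectors.

For a full-rank $T$ and a new observation, write

$$T(\mathrm R-\bar R)=b+A\mathrm S+B\mathrm N,\qquad V(T)=A^T(BB^T)^{-1}A.\tag{3}$$

The features carry the same class information as $V^{1/2}\mathrm S+\mathrm Z$, where $V=V(T)$ and $\mathrm Z\sim\mathcal N(0,I_k)$. Thus $V(T)$ is a matrix signal-to-noise ratio. Let $\varepsilon(V)$ be the Bayes error of $V^{1/2}\mathrm S+\mathrm Z$. It is continuous and nonincreasing in $V\succeq0$.

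## 3 Corrected Information Discriminant Analysis

### 3.1 The Objective Function

For $h\ge0$, let

$$s(h)=\frac{h+\sqrt{h^2+4h}}2,\qquad f(h)=\log(1+s(h))+\frac{s(h)}{1+s(h)} .$$

Then $h=s^2/(1+s)$ and $f'=1/s$. These functions act on symmetric matrices through their eigenvalues. The *corrected $\mu$-measure* is

$$J(T)=\tfrac12\Big[\hat\theta\,\operatorname{tr}f(H/\hat\theta)-\sum_i\hat p_i\operatorname{tr}f(H_i)\Big].\tag{4}$$

It is maximized over all $T\in\mathbb R^{m\times n}$, without any constraint.

We have $f(h)=\log h+1+o(1)$ as $h\to\infty$. So for $\hat\theta=1$, the criterion (4) tends to (2) as $T$ is scaled up. Near zero, $f(h)=2\sqrt h+O(h)$, so weak features are compared by their standard deviations.

Rotating the rows of $T$ or deleting zero rows does not change $J$. We can therefore report $T$ as a full-rank matrix with at most $m$ rows. Define

$$P_i=s(H_i),\qquad P=\hat\theta\,s(H/\hat\theta),\qquad\Lambda=I+\hat\theta P^{-1}.$$

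A new observation is assigned to the class

$$\arg\max_i\ \hat p_i\,\mathcal N\big(\Lambda T(\mathrm R-\bar R);\ a_i,\ I+P_i\big),\tag{5}$$

where $\mathcal N(\cdot\,;a,C)$ denotes the Gaussian density.

### 3.2 Theoretical Properties of the Corrected Measure

The population counterpart of $J$ is

$$\mu_\gamma(V)=\tfrac12\Big[\theta\log|I+V\Sigma/\theta|-\sum_ip_i\log|I+V\Sigma_i|\Big],\qquad V\succeq0 .$$

At $\gamma=0$, this is the $\mu$-measure of $V^{1/2}\mathrm S+\mathrm Z$.

**Proposition 1.** *The equation*

$$\sum_ip_i(\Sigma_i^{-1}+V)^{-1}=(\Sigma^{-1}+V/\theta)^{-1}\tag{6}$$

*has a largest positive semidefinite solution $V_*$. It is the unique maximizer of $\mu_\gamma$.*

**Proof.** Equation (6) reads $V=F(V)$, where

$$F(V)=\theta\Big(\Big[\sum_ip_i(\Sigma_i^{-1}+V)^{-1}\Big]^{-1}-\Sigma^{-1}\Big).$$

The matrix harmonic mean is monotone, concave, and at most the arithmetic mean. Hence $F$ is monotone and concave, and $0\preceq F(V)\preceq\theta V+\kappa I$ for some constant $\kappa$. Every fixed point is at most $(\kappa/\gamma)I$. The iterates of $F$ from this matrix decrease to the largest fixed point $V_*$.

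Choose coordinates with $\Sigma=I$. Since $2\mu_\gamma(V)=-\gamma\log|I+V|+O(1)$, a maximizer $V$ exists. There the gradient

$$2\nabla\mu_\gamma=(I+V/\theta)^{-1}-(I+F(V)/\theta)^{-1}$$

is negative semidefinite and is annihilated by $V$. Thus $0\preceq V-F(V)\preceq V$ and $V(V-F(V))=0$. This forces $V=F(V)$, and so $V\preceq V_*$.

On the segment $V_t=V+t(V_*-V)$, $0\le t\le1$, concavity gives $F(V_t)\succeq V_t$. So $\mu_\gamma(V_t)$ is nondecreasing, and hence constant. By analyticity it is constant for all $t\ge0$. Since $\mu_\gamma$ tends to $-\infty$ at infinity, $V=V_*$. □

Call $\gamma$ *regular* if

$$\gamma r\ne\sum_{i:\,p_i\le\gamma}p_ir_i\quad\text{for all integers }1\le r\le m,\ 0\le r_i\le r.$$

Every $\gamma<\min_ip_i$ is regular, and so are all but finitely many other values.

**Theorem 1 (Calibration).** *Assume (1), and let $\gamma$ be regular. Let $T$ be equivariant, with $H$ and $H^{-1}$ bounded in probability. Suppose that $T$ is a local maximizer of $J$, or a stationary point at which all $H_i\succ0$. Write $\Lambda T(\mathrm R-\bar R)=b+A\mathrm S+B\mathrm N$. Then*

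$$b,\quad BB^T-I,\quad A\mathbf m_i-a_i,\quad A\Sigma_iA^T-P_i,\quad J(T)-\mu_\gamma(V(T))\tag{7}$$

*all tend to zero in probability.*

The proof is in Appendix IV. The theorem says that the means and covariances used in (5) are asymptotically those of the *test* features, even at a local solution. No validation sample is needed.

### 3.3 Bayes Optimality

**Theorem 2 (Fundamental Limit).** *Assume the Gaussian model, with any $\gamma\in(0,1)$.*

*(a) Every equivariant extractor with a bounded number of features satisfies $V(T)\preceq V_*+o_P(1)I$.*

*(b) The error probability of every equivariant classifier has lower limit at least $\varepsilon(V_*)$.*

**Theorem 3 (Optimality).** *Assume (1). Let $\gamma$ be regular and $m\ge\operatorname{rank}V_*$; in particular, $m\ge k$ suffices. Let $T$ be equivariant with $J(T)\ge\sup J-o_P(1)$. Then the following hold in probability.*

*(a) $J(T)\to\mu_\gamma(V_*)$ and $V(T)\succeq V_*-o_P(1)I$. Exactly $\operatorname{rank}V_*$ eigenvalues of $H$ stay away from zero, and the others tend to zero.*

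*(b) In the Gaussian model, $V(T)\to V_*$, the quantities (7) tend to zero, and the test error of (5) tends to $\varepsilon(V_*)$.*

The proofs are in Appendices III and IV.

The comparison in Theorem 2(a) is in the matrix order. Asymptotically, the features of any other equivariant method can therefore be simulated from ours by a linear map and added noise. So one criterion is optimal for the mutual information and for every choice of misclassification costs. Theorem 3(a) also shows that, among signals with given class means and covariances, Gaussian ones are least favorable for the attainable $V$.

**Corollary 1 (Learning Threshold).** *If the class means are not all equal, then $V_*\ne0$. Otherwise, take $\Sigma=I$, and let $\lambda$ be the spectral radius of $V\mapsto\sum_ip_i(\Sigma_i-I)V(\Sigma_i-I)$. Then $V_*\ne0$ if and only if*

$$\lim L/n>1+1/\lambda .$$

**Proof.** Unequal means give $F(0)\ne0$. For equal means, $F(0)=0$ and $F'(0)V=\theta\sum_ip_i\Sigma_iV\Sigma_i$. This self-adjoint map has top eigenvalue $\rho=\theta(1+\lambda)$, with an eigenvector $V\succeq0$. The stated condition is $\rho>1$.

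If $\rho>1$, then $\mu_\gamma(tV)=t^2(\rho-1)\operatorname{tr}V^2/(4\theta)+o(t^2)$ is positive for small $t$, so $V_*\neq0$.

If $\rho\le1$, concavity gives $tV_*\preceq F(tV_*)\preceq tF'(0)V_*$ for $t\in[0,1]$. Hence $\operatorname{tr}V_*F(tV_*)=t\operatorname{tr}V_*^2$ on that interval, and by analyticity for all $t>0$. As $F(V)\preceq\theta V+\kappa I$, this forces $V_*=0$. □

The message-passing threshold of [11], for known covariance and link, has the form $1/\lambda$. Corollary 1 requires $n$ more samples, and its converse holds regardless of computing time.

### 3.4 Maximization

Where all $H_i\succ0$,

$$\frac{\partial J}{\partial T}=\hat\theta P^{-1}T\hat\Sigma-\sum_i\hat p_iP_i^{-1}T\hat\Sigma_i .$$

A gradient step therefore costs essentially the same as in IDA.

For fixed $c$ and $m$, the accuracy needed in Theorem 3 can be guaranteed in polynomial time. Whiten the data, in a basis determined by the subspace $U$ of Appendix I so that the output is equivariant. By Lemma 5 below, we may impose $\operatorname{tr}TT^T\le n$.

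The objective depends only on the $O(cm^2)$ quadratic forms in $H$ and the $H_i$, and it is Hölder continuous in them. Cover their range by a grid of mesh $1/n$. Bienstock's algorithm [20] handles a fixed number of quadratic constraints, one of them strictly convex: in polynomial time, it proves infeasibility or finds a point feasible to a prescribed accuracy. Apply it to every cell, with accuracy $1/n$, and keep the best point.

## 4 Examples

Let $c=2$, $L_1=L_2$, and $k=m=1$. For equal means and variances $1\pm\tau$, equation (6) gives

$$V_*=\frac{(\theta\tau^2-\gamma)_+}{\gamma(1-\tau^2)}.$$

For $\mathrm S\sim\mathcal N(\pm\tau,1)$, it gives

$$V_*=\frac{\theta\tau^2}{\gamma(1+\tau^2)},\qquad\varepsilon(V_*)=\Pr\Big\{\mathcal N(0,1)>\tau^2\sqrt{\theta/(\gamma+\tau^2)}\Big\}.$$

This is the classical limiting error of LDA. The corrected criterion attains it without being told that the covariances are equal. IDA need not.

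**Proposition 2.** *Let $\mathrm S\sim\mathcal N(\pm\tau,1)$, $\gamma<1/2$, and $\tau^2<\gamma/(1-2\gamma)$. The maximizer of (2) has $V(T)\to0$ in probability, so the Bayes error of its feature tends to $1/2$.*

The proof is in Appendix V. For $\gamma=0.45$ and $\tau=2$, the limiting error is 50 percent for IDA and about 8.0 percent for (5). As $\gamma\uparrow1/2$, the proposition allows arbitrarily large $\tau$, and hence an arbitrarily small optimal error.

## 5 Discussion

### 5.1 Singular Covariance Matrices

If $L_i\le n$ for some class, then (2) is unbounded, because a row of $T$ can approach the kernel of $\hat\Sigma_i$. Theorem 3 needs no change in this case. It applies even when every class covariance estimate is singular, as long as $\gamma<1$ is regular.

### 5.2 Limitations

The results are asymptotic and assume Gaussian noise. Methods that exploit knowledge of $M$, such as sparsity, are not equivariant and may do better. We have not proved Theorem 3 at irregular $\gamma$, nor that gradient ascent finds a global maximum. The algorithm of Section 3.4 establishes polynomial complexity and is not meant for practical use. We report no experiments.

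## 6 Conclusion

For Gaussian classes with a fixed-dimensional signal subspace and regular $\gamma\in(0,1)$, the best limiting error of an equivariant classifier is $\varepsilon(V_*)$, with $V_*$ given by (6). It is attained by replacing the logarithm in the $\mu$-measure with $f$ and inserting the factor $1-n/L$. The same maximization yields the number of useful features and their test distribution.

## Appendix I: Notation and Random Matrix Lemmas

By equivariance, take $M=I$ and $r_0=0$. Sample matrices have one column per training vector. Let $S$ and $G$ hold the signals and the noise, and let $\mathbf 1$ be the row of ones. We use the following notation.

- $\langle X,Y\rangle=XY^T/L$ and $\|X\|^2=\operatorname{tr}\langle X,X\rangle$. Limits of sample matrices refer to this norm. The corresponding average over class $i$ is $\langle X,Y\rangle_i$.
- $D_yX$ multiplies column $l$ of $X$ by $D_{y_l}$, and $a_y$ has columns $a_{y_l}$. A vector added to a sample matrix is added to every column. The notation $(X,Y)$ stacks rows.
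- $U\subset\mathbb R^L$ is the row space of $(\mathbf 1,S,G)$, and $U_0$ is that of $G$. Their projections $\Pi_U$ and $\Pi$ act on each row. We write $X\in U$ if every row of $X$ lies in $U$.

Centered training features are exactly the centered matrices $X\in U$. They are equivariant exactly when they are a function of $U$ and the labels.

We couple all sample sizes so that the signals in each class are initial segments of one i.i.d. sequence. Let $G_\perp$ be the part of $G$ orthogonal to the rows of $(\mathbf 1,S)$. The Gaussian singular value bounds [22], applied to $G$ and $G_\perp$, show that almost surely

$$\text{the singular values of }L^{-1/2}(\mathbf 1,S,G)\text{ eventually lie in a fixed compact subset of }(0,\infty).\tag{8}$$

In particular, a bounded $X\in U$ equals $b+AS+X_0$, with $X_0\in U_0$ and bounded $b,A$. Standard facts on Wishart matrices are taken from [21].

**Lemma 1.** *Let $X$ be bounded, centered, equivariant training features, with $b,A,B$ as in (3). Almost surely,*

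$$b\to0,\qquad A\Sigma-\langle X,S\rangle\to0,\qquad A\Sigma A^T+\theta BB^T-\langle X,X\rangle\to0 .$$

*If $X$ has full rank, then*

$$(\Sigma^{-1}+V(T)/\theta)^{-1}=\Sigma-\langle S,X\rangle\langle X,X\rangle^{-1}\langle X,S\rangle+o(1).\tag{9}$$

**Proof.** Condition on $(S,U)$, which fixes $X$. Write $G_\perp=WO$, where the rows of $O$ are a fixed orthonormal basis of the complement of $(\mathbf 1,S)$ in $U$. The law of the square matrix $W$ is invariant under rotations on either side. So $W^TW$, like $WW^T$, is Wishart with $L-k-1$ degrees of freedom.

The part of $X$ orthogonal to $(\mathbf 1,S)$ is $X_\perp=BWO$. Hence, for each fixed $x$,

$$x^TBB^Tx\sim L\,x^T\langle X_\perp,X_\perp\rangle x/\chi^2_{L-n}.$$

Thus $\theta BB^T-\langle X_\perp,X_\perp\rangle\to0$. The matrix $G-G_\perp$ has rows in a space of dimension $k+1$ and is conditionally independent of $B$. Therefore $B(G-G_\perp)\to0$, and $X-X_\perp=b+AS+o(1)$. The deviation probabilities are exponentially small, so the three limits hold almost surely. For (9), normalize $\langle X,X\rangle=I$ and use the Woodbury identity. □

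Put $\mathcal P=(\Pi-\gamma)/\sqrt{\gamma\theta}$.

**Lemma 2.** *Let $\xi$ be a sample matrix with a fixed number of rows, independent of $G$, such that each $\langle\xi,\xi\rangle_i$ converges almost surely. The following holds almost surely, for all square matrices $C_i$ such that $\sum_ip_iC_i=0$ and $\Phi(Q)=\sum_ip_iC_iQC_i^T$ has spectral radius less than one.*

*(a) The operator $I-\mathcal PC_y$ has a uniformly bounded inverse for large $n$.*

*(b) Let $v$ be a class-dependent linear function of $\xi$. The solution of $Z=\mathcal P(C_yZ+v)$ satisfies $\langle Z,\xi\rangle_i\to0$ and $\langle Z,Z\rangle_i\to Q$ for every $i$, where $Q$ is the unique solution of $Q=\Phi(Q)+\lim\langle v,v\rangle$.*

By (a), conclusion (b) remains true if the equation holds only up to $o(1)$.

**Proof.** We use the following theorem [19, Section 4.2]. Let bounded deterministic matrices converge strongly, meaning that the normalized traces and norms of all polynomials in them converge. Then, together with a GOE matrix, they almost surely converge strongly, the GOE matrix becoming a free semicircular element.

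Now $G$ is, up to scale, an off-diagonal block of a GOE matrix. By (8), $\Pi$ is a fixed continuous function of $G^TG/L$. So $\Pi$ and the coordinate projections $E_i$ onto the classes converge strongly. In the limit, $\Pi$ is free from the $E_i$, by orthogonal invariance [23].

The limit acts on the free product Hilbert space. This space is spanned by alternating words in $\mathcal P$ and centered functions of the class. Let $\mathcal H$ be the closed span of the words beginning with $\mathcal P$. Since $\mathcal P$ has mean zero and variance one, it maps $\mathcal H^\perp$ isometrically into $\mathcal H$. The operator $C_y$ maps tuples in $\mathcal H$ to tuples in $\mathcal H^\perp$, and transforms their Gram matrix by $\Phi$.

Thus $\mathcal PC_y$ preserves tuples in $\mathcal H$ and acts on their Gram matrices by $\Phi$. Its adjoint $C_y^T\mathcal P$ preserves tuples in $\mathcal H^\perp$ and acts by $\Phi^*$. So $\mathcal PC_y$ is block triangular, and both diagonal blocks have spectral radius less than one. By strong convergence, some fixed power of the finite operator eventually has norm at most $1/2$. This proves (a).

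The series $Z=\sum_{t\ge0}(\mathcal PC_y)^t\mathcal Pv$ therefore converges uniformly in $n$. The law of $G$ is invariant under rotations within each class. By concentration on the orthogonal group, for every monomial $w$ in $\Pi$ and the $E_i$,

$$\xi E_iwE_j\xi^T/L-\delta_{ij}\langle\xi,\xi\rangle_i\operatorname{tr}(E_iw)/L\to0\quad\text{almost surely}.$$

Write $\lim\langle\xi,\xi\rangle_i=\sum_\alpha\xi_\alpha(i)\xi_\alpha(i)^T$. The limits in (b) can then be computed in the free model, by replacing $\xi$ with the class function $\xi_\alpha$ and summing over $\alpha$.

There $Z$ lies in $\mathcal H$. Hence it is orthogonal to all class functions and has the same Gram matrix on every class. Since $C_yZ$ is orthogonal to $v$, that Gram matrix satisfies the stated equation. □

## Appendix II: Balanced Models

Let $P_i\succeq0$ be $r\times r$ matrices. Let $a$ be a centered random vector, jointly distributed with the class $y$. Suppose that $P=\sum_ip_iP_i+\mathbb E\,aa^T\succ0$, and define

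$$D_i=P_i(I+P_i)^{-1},\quad\Lambda=I+\theta P^{-1},\quad D=\theta\Lambda^{-1},\quad C_i=\frac{\Lambda D_i-\theta I}{\sqrt{\gamma\theta}} .$$

Call this model *balanced* if $\sum_ip_iD_i=D$. Then $\sum_ip_iC_i=0$. Note that $\Lambda(P-D)=P$.

For arbitrary $S',a,Z$, put

$$X=a+D_y(S'+Z-a),\qquad v=\frac{(\Lambda D_y-I)S'+\Lambda(I-D_y)a}{\sqrt{\gamma\theta}}.\tag{10}$$

Then $\sqrt{\gamma\theta}\,(C_yZ+v)=\Lambda X-S'-\theta Z$. Since $(\Pi-\gamma)(\Pi-\theta)=\gamma\theta$, sample matrices satisfy

$$Z-\mathcal P(C_yZ+v)=\frac{\Pi-\gamma}{\gamma\theta}\big[\Pi Z-(\Lambda X-S')\big].\tag{11}$$

In the *ideal experiment* of a balanced model, $S'$ has conditional mean $a$ and covariance $P_y$ given $(a,y)$, and $Z\sim\mathcal N(0,I)$ is independent of these. Then

$$\mathbb E\,XX^T=\mathbb E\,XS'^T=P-D,\qquad\mathbb E\,XZ^T=D.\tag{12}$$

Expanding with (12) shows that $\Lambda X-S'-\theta Z$ has covariance $\gamma\theta I$. Equivalently,

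$$I=\Phi(I)+\mathbb E\,vv^T.\tag{13}$$

**Lemma 3.** *Consider a balanced model in which either all $P_i\succ0$, or $r\le m$ and $\gamma$ is regular. Let $K_i$ project onto $\ker P_i$.*

*(a) $\sum_ip_iK_i\preceq\gamma I$. There is no nonzero subspace, invariant under all $K_i$, on which $\sum_ip_iK_i=\gamma I$.*

*(b) $\Phi$ has spectral radius less than one.*

**Proof.** By (13), $\Phi(I)\preceq I$, which reads $\sum_ip_i\Lambda D_i^2\Lambda\preceq\theta I$. For a unit vector $x$, the Cauchy–Schwarz inequality gives

$$\theta=\sum_ip_i\big((I-K_i)x\big)^TD_i\Lambda x\le\Big(\theta\sum_ip_i|(I-K_i)x|^2\Big)^{1/2}.$$

This is the first assertion. In particular, $K_i=0$ when $p_i>\gamma$. On a subspace as in (a), taking traces would contradict the hypothesis.

Since $\Phi(I)\preceq I$, the spectral radius is at most one. Suppose it equals one. The Perron–Frobenius theorem for the semidefinite cone gives a nonzero $\Xi\succeq0$ with $\sum_ip_iC_i^T\Xi C_i=\Xi$. Its range is invariant under all $C_i^T$. By (13), $\operatorname{tr}(\Xi\,\mathbb E\,vv^T)=0$.

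So every $x$ in that range satisfies $P_i(D_i\Lambda-I)x=0$. This means $D_i\Lambda x=(I-K_i)x$, that is, $\sqrt{\gamma\theta}\,C_i^Tx=\gamma x-K_ix$. The range of $\Xi$ is then a subspace excluded by (a). □

**Lemma 4.** *Let the sample matrices $S'=AS$ and $a$ be independent of $G$. Suppose their columns are independent draws, given the labels, from the ideal experiment of a balanced model with all $P_i\succ0$. Then there is a sample matrix $Z$ such that, almost surely, with $X_*$ defined by (10):*

*(a) $X_*\in U$ for large $n$, and the classwise first and second moments of $(S',a,Z,X_*)$ converge to their ideal values.*

*(b) If $A$ is invertible, then $\Pi_U(S'+Z-\Lambda X_*)\to0$.*

**Proof.** Solve $Z=\mathcal P(C_yZ+v)$ using Lemmas 2 and 3. By (13), $Q=I$, which gives the moments. By (11), $\Lambda X_*=S'+\Pi Z\in U$. Hence $S'+Z-\Lambda X_*=(I-\Pi)Z$ is orthogonal to $U_0$. By (a) and (12), it is asymptotically orthogonal to $\mathbf 1$ and $S'$. Now (8) gives (b). □

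## Appendix III: Proof of Theorem 2

**Step 1: Side information.** Fix $\delta>0$. Reveal every training signal, corrupted by independent $\mathcal N(0,\delta^{-1}I)$ noise. Let $\mathcal D$ consist of $U$ and this side information.

Let $V_\delta$ be the largest fixed point of $V\mapsto F(V+\delta I)$. It exists as in Proposition 1. It is positive definite, because $F(\delta I)\succ0$. As $\delta\downarrow0$, it decreases to a fixed point of $F$ that dominates $V_*$, and hence to $V_*$.

Put $A=V_\delta^{1/2}$ and $S'=AS$. Given the side information, the columns of $S'$ are independent Gaussians, with means $a_l$ and covariances $P_{y_l}$, where $P_i=A(\Sigma_i^{-1}+\delta I)^{-1}A$. Here

$$P=A\Sigma A,\qquad \mathbb E\,aa^T\succ0,\qquad D=A(\Sigma^{-1}+V_\delta/\theta)^{-1}A.$$

The fixed-point equation says that this model is balanced.

**Step 2: A score identity.** Let $\Gamma$ be the centered scatter matrix of $S'$. Given $\mathcal D$, the density of $S'$ on $U^k$ is proportional to

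$$|\Gamma|^{(L-n-1)/2}\exp\Big(-\tfrac12\sum_l(S'_l-a_l)^TP_{y_l}^{-1}(S'_l-a_l)\Big).\tag{14}$$

Indeed, given $S$, the subspace $U$ is uniform among those of dimension $n+1$ that contain $(\mathbf 1,S)$. Lebesgue measure on $k$-tuples in a $d$-dimensional space is a uniform frame times $|\Gamma|^{(d-k-1)/2}d\Gamma$. Comparing $d=L-1$ with $d=n$ gives the determinant in (14).

Let $X\in U^k$ be $\mathcal D$-measurable, with $\|X\|\le1$. The second derivative of the logarithm of (14) in the direction $X$ is at most a constant times $L(1+\|L\Gamma^{-1}\|_{\rm op})$ in absolute value. Its expectation is $O(L)$, because $\Gamma$ dominates a within-class Wishart matrix.

By integration by parts, the first derivative then has second moment $O(L)$. Dividing that derivative by $L$ gives

$$\operatorname{tr}\big\langle X,\ P_y^{-1}(S'-a)-\theta P^{-1}S'\big\rangle\to0\quad\text{in probability}.\tag{15}$$

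The same holds if $X$ is only bounded in probability, or uses independent randomization.

**Step 3: Solving the score equation.** Note that $P_i^{-1}-\theta P^{-1}=D_i^{-1}-\Lambda$. Define a linear map on $U^k$ and a target, both $\mathcal D$-measurable:

$$\mathcal AX=\Big(\Pi_U(D_y^{-1}-\Lambda)X,\ \langle D_y^{-1}X,(\mathbf 1,a)\rangle\Big),\qquad t=\Big(\Pi_UP_y^{-1}a,\ \langle D_y^{-1}a,(\mathbf 1,a)\rangle\Big).$$

Lemma 4 gives $\mathcal AX_*-t\to0$.

Almost surely, the least singular value of $\mathcal A$ has a positive lower limit. To see this, suppose that $\|X\|=1$ and $\mathcal AX\to0$ along a subsequence. Write $\Lambda X=S''+X_0$, with $S''=b+A'S'$ and $X_0\in U_0$. By (8), we may assume that $b$ and $A'$ converge.

Put $Z=D_y^{-1}X-S''$. The first component of $\mathcal AX$ gives $\Pi Z=X_0+o(1)$. Apply (11) with $(S'',0)$ in place of $(S',a)$. Lemma 2, with $\xi=(\mathbf 1,S',a)$, gives $\langle Z,(\mathbf 1,a)\rangle\to0$.

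The second component now gives $b\to0$ and $A'\,\mathbb E\,aa^T\to0$. So $S''\to0$, and Lemma 2(a) gives $Z\to0$. Then $X\to0$, a contradiction.

The least-squares solution $X^\circ=\mathcal A^+t$ is therefore $\mathcal D$-measurable and equals $X_*+o(1)$. For $X$ as in Step 2, $\operatorname{tr}\langle X,S'-X^\circ\rangle$ is the inner product of $(\mathcal A^+)^*X$ with $\mathcal AS'-t$. The first component contributes $o_P(1)$ by (15), and the second does so by the law of large numbers. Using one nonzero row at a time, and then (12), we obtain in probability

$$\langle X,S'-X^\circ\rangle\to0,\qquad\langle X^\circ,X^\circ\rangle\to P-D,\qquad\langle S'-X^\circ,S'-X^\circ\rangle\to D.\tag{16}$$

**Step 4: Part (a).** Normalize the training features by $\langle X,X\rangle=I$, and put $K=\langle S',X\rangle$. By (16),

$$\langle S'-KX,S'-KX\rangle\succeq D-o_P(1)I .$$

By (9), this says $V(T)\preceq V_\delta+o_P(1)I$. Let $\delta\downarrow0$.

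**Step 5: Part (b).** Represent the test point $(S_0,N_0)$ by the vector $u\in U\cap\mathbf 1^\perp$ with $Su=S_0-\bar S$ and $Gu=N_0-\bar G$. The pair $(U,u)$ determines all the data up to an affine map. So an equivariant classifier is a function of $(U,u)$.

Split $u=u_1+u_2$, with $u_1$ in the centered row space of $S$ and $u_2$ orthogonal to it. Given $(S,U,S_0)$, the vector $u_1$ is fixed. The vector $G_\perp u_2=N_0-\bar G-Gu_1$ is $\mathcal N(0,(1+1/L+|u_1|^2)I)$ and is independent of $G_\perp$. With $G_\perp=WO$ as in Lemma 1, it follows that $u_2$ has the multivariate $t$ density proportional to

$$(1+1/L+|u_1|^2+|u_2|^2)^{-(L-k)/2}.$$

Let $\nu$ be the spherical probability law on $U\cap\mathbf 1^\perp$ whose density is proportional to this same expression. It is the law of a standard Gaussian vector times $(1+1/L)^{1/2}/\chi_{L-n-k}$.

Given $u_1$, the vector $u_2$ has the same law in every class as it has under $\nu$. Hence the likelihood ratio of class $i$ to $\nu$, given $(\mathcal D,S)$, is the ratio of the two densities of $S'u$. These densities converge in $L^1$ to $\phi_i$, the density of $A\mathrm S$ in class $i$, and to $\phi=\mathcal N(0,P/\theta)$.

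Fix $\eta>0$, and choose bounded continuous $h_i\ge0$ with $\int|\phi_i-h_i\phi|<\eta$. Average over $S$ given $\mathcal D$. The accuracy of any rule based on $(\mathcal D,u)$ is then at most

$$\mathbb E\int\max_i\,p_i\,\mathbb E[h_i(S'u)\mid\mathcal D]\,d\nu(u)+\eta+o(1).\tag{17}$$

Replace the conditional expectation by an average over $q$ independent posterior draws $S^1,\dots,S^q$ of $S'$. The error is $O(q^{-1/2})$, uniformly in $n$. We have $\langle S^j,S^j\rangle\to P$, and (16) gives $\langle S^j,S^{j'}\rangle\to P-D$ for $j\ne j'$.

Under $\nu$, the vectors $S^ju$ therefore converge jointly in law to $w+w_j$. Here $w\sim\mathcal N(0,(P-D)/\theta)$ and the $w_j\sim\mathcal N(0,D/\theta)$ are independent. Let $n\to\infty$, then $q\to\infty$, then $\eta\downarrow0$. The bound (17) becomes

$$\mathbb E\max_i\,p_i\,\mathbb E[(\phi_i/\phi)(w+w_1)\mid w].$$

This is the Bayes accuracy when $x\sim\phi_i$ is observed through the conditional law of $w$ given $w+w_1=x$. That law is $\mathcal N(\Lambda^{-1}x,\Lambda^{-2})$, so $\Lambda w$ is $x$ plus standard Gaussian noise. The accuracy is thus $1-\varepsilon(V_\delta)$. Let $\delta\downarrow0$. ■

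## Appendix IV: Proofs of Theorems 1 and 3

**Lemma 5.** *Let $\gamma$ be regular. There are constants $\alpha,\beta>0$ such that almost surely, for large $n$, $J(T)\le\beta-\alpha\operatorname{tr}f(H)$ for all $T\in\mathbb R^{m\times n}$.*

**Proof.** For a matrix $T$ with $r\le m$ rows and $H=I$, let $r_i$ be the number of eigenvalues of $H_i$ below a small constant $\kappa$. We first show that eventually $\sum_ip_ir_i\le\gamma r$ for all such $T$. Implied constants below do not depend on $\kappa$.

By (8), there are matrices $T'\in\mathbb R^{r\times n}$ and $O_i\in\mathbb R^{r_i\times r}$, with orthonormal rows, such that the features $O_iT'$ have sample covariance $O(\kappa)$ in class $i$. The same then holds at a point of a $\sqrt\kappa$-net of size $O(\kappa^{-1/2})^{nr+cr^2}$.

Because $\Sigma_i\succ0$, the noise block of $O_iT'$ must then have singular values bounded below. For a fixed such net point, conditionally on $S$, the Gaussian density bound gives probability at most $O(\kappa^{1/2})^{\sum_ir_i(L_i-1)}$. If $\sum_ip_ir_i>\gamma r$ and $\kappa$ is small, the union bound is exponentially small. This proves the assertion.

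Its case $r=1$ shows that $r_i=0$ whenever $p_i>\gamma$. Regularity then gives $\sum_i\hat p_i(r-r_i)\ge(\hat\theta+2\alpha)r$ for some $\alpha>0$ and all large $n$.

Now take any $T$ and any $t>0$. Apply this inequality to the whitened eigendirections of $H$ with eigenvalue at least $t$. It gives

$$\sum_i\hat p_i\,\#\{\text{eigenvalues of }H_i\ge\kappa t\}\ge(\hat\theta+2\alpha)\,\#\{\text{eigenvalues of }H\ge t\}.$$

Integrating against $df(\kappa t)$ yields $\sum_i\hat p_i\operatorname{tr}f(H_i)\ge(\hat\theta+2\alpha)\operatorname{tr}f(\kappa H)$. Finally, $f(\kappa h)-f(h)$ and $f(h/\hat\theta)-f(h)$ are bounded. □

Regard $J$ as a function of the centered training features $X\in U$. Let $J_\eta$ be obtained by adding $\eta I$ to $H$ and to each $H_i$. Since $0\le f(h+\eta)-f(h)\le2\sqrt\eta$, we have $J_\eta-J=O(\sqrt\eta)$ uniformly. Computing $P_i,P$ from the shifted matrices, we get

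$$\nabla J_\eta=\zeta_0-\Pi_U\zeta,\qquad\zeta=P_y^{-1}(X-a_y),\qquad\zeta_0=\hat\theta P^{-1}X .$$

**Lemma 6.** *Let $\gamma$ be regular. Almost surely, the following holds. Let $X\in U$ be bounded and centered, with $m$ rows, and let $\nabla J_\eta(X)\to0$ along a subsequence on which $\eta\to0$. Pass to a further subsequence on which the classwise moments of $(\mathbf 1,S,X,\zeta,\zeta_0)$ converge, and use the same symbols for the limiting matrices. Restrict the feature coordinates to the range of the limiting $H$. Then there is a matrix $A$ with*

$$\langle\Lambda X,S\rangle\to A\Sigma,\quad a_i=A\mathbf m_i,\quad P_i=A\Sigma_iA^T,\quad P=A\Sigma A^T,\quad J\to\mu_\gamma(A^TA).$$

If the range is zero, this means $J\to0$, with $A^TA=0$.

**Proof.** *The limit is balanced.* We have $\langle\zeta,\zeta\rangle_i\preceq(I+P_i)^{-1}$, and $\zeta_0$ is bounded as well. With the limiting matrices, and up to $o(1)$,

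$$X=a_y+P_y\zeta,\qquad\theta X=P\zeta_0,\qquad\Pi_U\zeta=\zeta_0.\tag{18}$$

The limiting $P_i$ and $P$ vanish off the range of $H$. So (18) survives the restriction, after which $P\succ0$.

Since $\eta/s(\eta)\to0$, we have $\langle\zeta,X\rangle_i\to D_i$ and $\langle\zeta_0,X\rangle\to D$. As $X\in U$, the last relation in (18) gives $\sum_ip_iD_i=D$. Also $H_i=P_i-D_i$, $H=P-D$, and $H=\sum_ip_i(H_i+a_ia_i^T)$. Hence $P=\sum_ip_i(P_i+a_ia_i^T)$, and the model with $a=a_y$ is balanced.

*The residual is noise.* Put $Y=X+\zeta$. By (18), up to $o(1)$,

$$X=a_y+D_y(Y-a_y),\qquad\Pi_UY=\Lambda X .$$

Write $\Lambda X=b+AS+X_0$, with $X_0\in U_0$. We may assume that $b$ and $A$ converge. Put $Z=Y-b-AS$. Then $\Pi Z=X_0+o(1)$. By (11) and Lemmas 2 and 3,

$$\langle Z,(\mathbf 1,S)\rangle_i\to0,\qquad\langle Z,Z\rangle_i\to Q,$$

where $Q$ does not depend on $i$. The matrix $Y$ is centered and has class means $a_i$. So in the limit $b=0$ and $a_i=A\mathbf m_i$. Also $\langle\Lambda X,S\rangle=\langle Y,S\rangle+o(1)\to A\Sigma$.

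*The noise is white.* Write the limiting class covariance of $Y$ as

$$A\Sigma_iA^T+Q=(I+P_i)\lim\langle\zeta,\zeta\rangle_i\,(I+P_i)=I+P_i-\Delta_i.\tag{19}$$

Here $\Delta_i\succeq0$. Also $\Delta_iP_i=0$, because $\langle\zeta,\zeta\rangle_iP_i\to D_i$. Put $\Theta=I-Q$. Averaging (19) gives $P-A\Sigma A^T=\sum_ip_i\Delta_i-\Theta$.

Next compute $\lim\langle\Lambda X,Y\rangle$ in two ways. From $Y=X+\zeta$, it equals $\Lambda(H+D)=P+\theta I$. From $Y=AS+Z+o(1)$, it equals $A\Sigma A^T+\Lambda DQ=A\Sigma A^T+\theta Q$. Hence $P-A\Sigma A^T=-\theta\Theta$, and

$$0\preceq\gamma\Theta=\sum_ip_i\Delta_i\preceq\sum_ip_iK_i\Theta K_i .$$

The last inequality follows by compressing (19) to $\ker P_i$.

Suppose that $\Theta$ has top eigenvalue $\lambda>0$, with unit eigenvector $x$. By Lemma 3(a),

$$\gamma\lambda\le\sum_ip_i(K_ix)^T\Theta K_ix\le\lambda\sum_ip_i|K_ix|^2\le\gamma\lambda .$$

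Equality makes the top eigenspace invariant under all $K_i$, with $\sum_ip_iK_i=\gamma I$ on it. Lemma 3(a) excludes this. So $\Theta=0$ and all $\Delta_i=0$, which gives $P_i=A\Sigma_iA^T$ and $P=A\Sigma A^T$.

Finally, $\operatorname{tr}f(H_i)=\log|I+P_i|+\operatorname{tr}D_i$ and $\theta\operatorname{tr}f(H/\theta)=\theta\log|I+P/\theta|+\operatorname{tr}D$. The traces cancel in (4), leaving $\mu_\gamma(A^TA)$. □

**Proof of Theorem 1.** It suffices to argue almost surely along subsequences on which $H$ and $H^{-1}$ are bounded. At a smooth stationary point, apply Lemma 6 with $\eta=0$.

At a local maximizer $X$, maximize $J_\eta(X')-\|X'-X\|^2$ over a ball on which $X$ maximizes $J$. For small enough $\eta=\eta_n\to0$, the solution is interior and $X'-X\to0$. Thus $\nabla J_\eta(X')=2(X'-X)\to0$, and the conclusions of Lemma 6 transfer from $X'$ to $X$.

In both cases, $\langle\Lambda X,\Lambda X\rangle\to\theta I+A\Sigma A^T$. Lemma 1, applied to $\Lambda X$, gives (7). ■

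**Proof of Theorem 3.** By the subsequence criterion, we may assume that the $o_P(1)$ terms in the hypothesis, and in Theorem 2(a) when it applies, vanish almost surely.

If $V_*\ne0$, write $V_*=A_*^TA_*$, with $A_*$ of full row rank. By (6), $P_i=A_*\Sigma_iA_*^T$ and $a=A_*\mathbf m_y$ form a balanced model. Lemma 4 supplies features with class covariances tending to $P_i-D_i$ and total covariance tending to $P-D$. Center them and pad with zero rows. The last computation in Lemma 6 gives

$$\liminf\ \sup J\ge\mu_\gamma(V_*).\tag{20}$$

If $V_*=0$, then (20) follows from $J(0)=0$.

By Lemma 5, the training features $X$ of $T$ are bounded. Pad them to $m$ rows, and let $X'$ maximize $J_{1/n}(X')-\|X'-X\|^2$ globally. Since $X$ is nearly optimal, $X'-X\to0$ and $\nabla J_{1/n}(X')\to0$.

Lemma 6 gives $J\to\mu_\gamma(A^TA)$ along subsequences. By (20) and Proposition 1, $A^TA=V_*$. Since $A\Sigma A^T=P\succ0$, the limiting $H$ has the rank of $V_*$.

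It remains to account for the rows that tend to zero. Let $\tilde X=\Lambda X$, using all reported rows and the finite-sample $\Lambda$. Then $\langle\tilde X,\tilde X\rangle=\hat\theta I+P$ exactly, and $X=P(\hat\theta I+P)^{-1}\tilde X$. Use coordinates adapted to the limiting range of $H$. Along a further subsequence, for some $A_2$,

$$\langle\tilde X,\tilde X\rangle\to\begin{bmatrix}\theta I+A\Sigma A^T&0\\0&\theta I\end{bmatrix},\qquad\langle\tilde X,S\rangle\to\begin{bmatrix}A\\A_2\end{bmatrix}\Sigma .$$

By (9),

$$(\Sigma^{-1}+V(T)/\theta)^{-1}\to(\Sigma^{-1}+V_*/\theta)^{-1}-\Sigma A_2^TA_2\Sigma/\theta .$$

This completes (a).

In the Gaussian model, Theorem 2(a) forces $A_2=0$, so $V(T)\to V_*$. Lemma 1 then gives (7). Hence the class-$i$ law of $\Lambda T(\mathrm R-\bar R)$ is within $o(1)$, in total variation, of $\mathcal N(a_i,I+P_i)$. Rule (5) is the Bayes rule for these Gaussian laws, and their Bayes error tends to $\varepsilon(V_*)$. ■

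## Appendix V: Proof of Proposition 2

Whiten the pooled within-class covariance, so that the class covariances are $I\pm\Delta$. Let $d$ be half the difference of the whitened sample means. Then $|d|^2\to\beta=(\tau^2+\gamma)/\theta$.

The matrix $\Delta$ is orthogonally invariant and independent of $d$, and its law does not depend on $\tau$ [21]. Its limiting spectral distribution has support $[-2\sqrt{\gamma\theta},2\sqrt{\gamma\theta}]$ [24].

For a unit vector $t$, put $q=(t^Td)^2/|d|^2$ and $\sigma_{1,2}^2=1\pm t^T\Delta t$. Then

$$e^{2\mu}=\frac{1+|d|^2q}{\sigma_1\sigma_2}.$$

First let $\tau=0$, so that $V_*=0$ and $\beta=\gamma/\theta$. Theorem 3 gives $\sup J\to0$. Evaluate $J$ at small multiples of $t^T$, using $f(h)=2\sqrt h+O(h)$. This gives $(\sigma_1+\sigma_2)/2\ge\sqrt{\theta+\gamma q}-o_P(1)$, uniformly in $t$. Squaring,

$$\sigma_1\sigma_2\ge1-2\gamma+2\gamma q-o_P(1).$$

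The law of the set of attainable pairs $(\sigma_1\sigma_2,q)$ does not depend on $\tau$. So for every $\tau$,

$$e^{2\mu}\le\frac{1+\beta q}{1-2\gamma+2\gamma q}+o_P(1).$$

When $\tau^2<\gamma/(1-2\gamma)$, the fraction is strictly decreasing in $q$. An extreme eigenvector of $\Delta$ achieves $e^{2\mu}\ge1/(1-2\gamma)-o_P(1)$. Hence the maximizer has $q\to0$, and its normalized training feature satisfies $\langle X,\mathbf m_y\rangle\to0$.

The derivation of (15) uses neither side information nor balance. It gives

$$\big\langle X,\ S-\mathbf m_y-\theta S/(1+\tau^2)\big\rangle\to0 .$$

Thus $\langle X,S\rangle\to0$, and (9) gives $V(T)\to0$. ■
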